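# Model-Based Domain Generalization with Ambiguous Domains: A Cube-Root Minimax Rate for Finite Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-based domain generalization, each domain $e$ arises by passing latent data through a transformation $G(\cdot,e)$, and predictors are required to be invariant to $G$ up to a margin $\gamma$. The existing theory bounds a duality gap by a term of order $\gamma$ plus a statistical term of order $N^{-1/2}$, up to logarithms. We ask what can be guaranteed for the risk in an unseen domain.

Suppose that $G$ is known, $N$ latent samples are available, every instance is compatible with at most $k$ domains, and the test domain is fixed before the sample is drawn. The benchmark is the best worst-domain error of a $\gamma$-invariant predictor in a class of size $2^D$. For $k\ge3$ and $\gamma^2N\ge D\log(k+1)$, we prove that the minimax excess classification error is

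$$\Theta\Big(\big(\gamma D\log k\,/\,N\big)^{1/3}\Big).$$

The upper bound allows infinitely many domains. The lower bound holds for all learners, even when the labels are deterministic and invariant. For $k=1$ the square-root rate is attainable, and the sharp rate for $k=2$ remains open. We also show that VC dimension cannot replace $D$: with two-to-one models and VC dimension at most eight, no sample size ensures an error appreciably better than chance.

## 1 Introduction

A classifier trained at a few hospitals may later be used at a hospital that contributed no data. Robey, Pappas and Hassani [1] model this situation by a map $G(x,e)$ that renders a latent instance $x$ in a domain $e$. They minimize risk subject to approximate invariance under $G$.

Under regularity conditions and finite VC dimension, their Theorem 5.3 compares the value of an empirical dual problem with that of the exactly invariant problem. Apart from a parameterization error, the bound has the form

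$$O(\gamma)+O\big(\sqrt{\log N/N}\big), \tag{1}$$

where $\gamma$ is the invariance margin. This is a statement about optimal values. The goal that motivates it is a predictor whose risk in a new domain is close to the min-max risk. For that goal, can a better algorithm remove the first term of (1) and keep the second?

The architecture in [1] suggests a way to do so. It includes a disentangler, designed to recover the domain code $e$ from a single instance $G(x,e)$, which plays no part in the duality analysis. If $G$ is known and the disentangler is exact, one can read the domain off the test instance, render the training sample in that domain, and minimize the empirical risk there. For a finite class this gives the rate $N^{-1/2}$, however many domains there are.

Exact recovery is a strong requirement, since a dark image may show dark tissue or a dark stain. We therefore let the disentangler return $k$ candidates. We show that three candidates already change the exponent. Writing $s=\sqrt{D\log(k+1)/N}$, the optimal replacement for a bound of the shape $\gamma+s$ is the weighted geometric mean $\gamma^{1/3}s^{2/3}$, provided that $k\ge3$ and $\gamma\ge s$.

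**Contributions.** Throughout, $G$ is known and the learner receives latent samples, as in the theory of [1].

- For classes of size $2^D$, we give an algorithm with excess risk $O(s+\gamma^{1/3}s^{2/3})$ in each fixed test domain. It needs no group structure and no bound on the number of domains.
- For $k\ge3$ and $\gamma\ge s$, we prove a matching lower bound for classification error. It is tight in $N$, $D$, $k$ and $\gamma$ simultaneously.
- We show that no uniform rate survives if the class is only assumed to have bounded VC dimension, or if the test domain may depend on the training sample.

## 2 Related work

**Domain generalization.** The analysis in [1] builds on constrained PAC learning [2]. Zhang et al. [3] give a related duality bound for disentanglement constraints. These bounds concern optimal values. Our lower bounds concern the risk of the returned predictor, so they limit what can be deduced from such bounds without contradicting them. Dwork et al. [6, 7] study learning from random or adversarial training domains, without a transformation model.

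**Learning under transformations.** Shao, Montasser and Blum [5] characterize PAC learning under group invariances. The closest work to ours is that of Montasser, Shao and Abbe [4]. They obtain a square-root rate for the worst-domain risk in terms of the VC dimension of the composed class $\{h\circ G(\cdot,e)\}$. They prove a lower bound for proper learners and leave open what improper learners can achieve.

Our lower bounds apply to their objective and to every learner. Our upper bound remains valid when the composed VC dimension is infinite. It holds for each fixed domain, whereas theirs holds for all domains simultaneously; Proposition 6.2 shows that this difference is unavoidable.

In robust learning with $k$ corruptions [8, 9], each input has few images. We instead limit the possible origins of an observation, and an input may have infinitely many images.

**Techniques.** Charging the movement of exponential weights to a potential is an idea from online algorithms [10], and averaging over rounds is the usual online-to-batch conversion [11]. The main lower bound uses the second-moment method for mixtures [12]. The VC example draws on orientation arguments [13], on high-girth obstructions to local algorithms [14], and on the $\mathbb Z_2$-homology cover of a graph [15]. The recursion over confusable domains and the hard transformation models are, to our knowledge, new.

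## 3 Domain generalization with ambiguous domains

### 3.1 Formal setting

Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y$, with $\mathcal Y$ finite. Given a set $\mathcal E$ of domains and a map $G:\mathcal X\times\mathcal E\to\mathcal X$, the data in domain $e$ are $(G(X,e),Y)$. All maps are assumed measurable, and logarithms are natural.

A predictor maps instances to probability vectors on $\mathcal Y$. For a loss $\ell$ and a discrepancy $d$, put

$$R^e(f)=\mathbb E\,\ell\big(f(G(X,e)),Y\big),\qquad \mathcal L^e(f)=\mathbb E\,d\big(f(X),f(G(X,e))\big).$$

We call $f$ *$\gamma$-invariant* if $\mathcal L^e(f)\le\gamma$ for all $e$. This is the relaxed constraint of [1]. Except in Theorem 4.1, the labels are $\pm1$, the loss is the classification error $\ell(p,y)=1-p(y)$, and $d$ is total variation.

**Problem 3.1.** The learner knows $G$, $\gamma$ and a class $\mathcal H$, and receives $N$ independent samples from $P$. It may return any predictor $\hat f$. In a test domain $e$ that is fixed in advance but not disclosed, it competes with

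$$\mathrm{OPT}_\gamma(P)=\inf\Big\{\sup_{e'\in\mathcal E}R^{e'}(h):\ h\in\mathcal H\text{ is }\gamma\text{-invariant}\Big\}.$$

For $\gamma=0$, this benchmark is the value of the exactly invariant problem of [1] over $\mathcal H$. For $\gamma=1$, it is the unconstrained min-max risk. Samples from any training domains can be simulated from latent samples, so our lower bounds also cover learners that only see training domains.

We say that $P$ is a *pure domain shift* if $Y=f^\circ(X)$ for a function satisfying $f^\circ(G(x,e))=f^\circ(x)$ for all $x,e$. The function $f^\circ$ need not belong to $\mathcal H$. Pure domain shifts satisfy Assumptions 4.1 and 4.2 of [1]. All of our lower bounds use such distributions, while our upper bound holds for arbitrary $P$.

**Definition 3.2 (Ambiguity).** A *$k$-disentangler* assigns to each $z\in\mathcal X$ a nonempty list $L(z)$ of at most $k$ domains. Its miss rate in domain $e$ is $\mu^e=\Pr[e\notin L(G(X,e))]$. The model $G$ is *$k$-ambiguous* if some $k$-disentangler satisfies $e\in L(G(x,e))$ for all $x,e$.

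On countable spaces, a model that is at most $k$-to-one as a function of the pair $(x,e)$ is $k$-ambiguous.

### 3.2 The minimax rate

Define

$$\mathfrak R(N,D,k,\gamma)=\sup_{G,\mathcal H}\ \inf_{\text{learner}}\ \sup_{P,\,e}\ \Big(\mathbb E\,R^e(\hat f)-\mathrm{OPT}_\gamma(P)\Big).$$

Here $G$ is $k$-ambiguous, $|\mathcal H|\le2^D$, and $P$ ranges over distributions for which $\mathcal H$ has a $\gamma$-invariant member.

**Theorem 3.3 (Minimax rate).** There is an absolute constant $C$ with the following property. Let $N,D,k$ be positive integers, let $\gamma\in[0,1]$, and put $s=\sqrt{D\log(k+1)/N}$.

1. For every $k$, we have $\mathfrak R\le C\,(s+\gamma^{1/3}s^{2/3})$.
2. If $k\ge3$ and $\gamma\ge s$, then $\frac1{200}\gamma^{1/3}s^{2/3}\le\mathfrak R\le2C\gamma^{1/3}s^{2/3}$.
3. If $k=1$, then $\mathfrak R\le\sqrt{D/N}$.

Thus, for fixed $k\ge3$, the supervised rate $\sqrt{D/N}$ is attainable exactly when the margin is $O(\sqrt{D/N})$. For a fixed positive margin, the rate is $N^{-1/3}$. All proofs are in Appendix A.

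### 3.3 Challenges in solving Problem 3.1

**(C1) Unreliable empirical risks.** If there are enough domains, even the best hypothesis can have a large empirical risk in some of them. The learner must limit the number of domains it consults.

**(C2) Dependence on the test instance.** It is tempting to select a hypothesis that performs well on every domain in $L(z)$. However, the selection then varies with $z$ within a single domain. If two hypotheses err on complementary halves of that domain, switching between them can err everywhere.

## 4 An algorithm for ambiguous domains

### 4.1 Addressing (C1) and (C2) by propagating scores

The algorithm passes empirical risks between domains that can be confused with one another. Stopping after $T$ rounds addresses (C1). Scores only increase, so the weights they induce cannot keep changing, which addresses (C2).

For $V\in\mathbb R^{\mathcal H}$, let $\pi_t[V]$ be the distribution on $\mathcal H$ proportional to $\exp(-tV(h))$.

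**Algorithm 1 (Score propagation).** The inputs are a $k$-disentangler $L$, labeled samples $(x_i,y_i)_{i\le n}$, and independent unlabeled latent instances $X_1,\dots,X_T$.

1. Set $V_0(h,e)=\hat R^e(h)=\frac1n\sum_i\ell(h(G(x_i,e)),y_i)$.
2. For $t=1,\dots,T$, define
$$U_t(h,z)=\max_{e'\in L(z)}V_{t-1}(h,e'),\qquad V_t(h,e)=\max\big\{V_{t-1}(h,e),\ U_t(h,G(X_t,e))\big\}.$$
3. Return $\hat f=\frac1T\sum_{t=1}^Tf_t$, where
$$f_t(z)=\sum_{h\in\mathcal H}\pi_t[U_t(\cdot,z)](h)\,h(z).$$

Each prediction involves finitely many domains, even if $\mathcal E$ is infinite. Their number can be exponential in $T$, and we make no claim of computational efficiency.

### 4.2 Risk guarantee

**Theorem 4.1 (Upper bound).** Let $\mathcal H$ be finite. Suppose that $\ell$ takes values in $[0,1]$, is convex in its first argument, and satisfies $|\ell(p,y)-\ell(p',y)|^2\le d(p,p')$. Fix a $\gamma$-invariant $h^\star\in\mathcal H$, a domain $e$, and $u>0$. Put $\Lambda=T\log(k+1)+u$. With probability at least $1-4\exp(-u)$,

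$$R^e(\hat f)-\sup_{e'}R^{e'}(h^\star)\le\mu^e+\frac{\log|\mathcal H|+u}{T}+\sqrt{\frac{2(\log|\mathcal H|+u)}{n}}+\sqrt{\frac{2\gamma\Lambda}{n}}+\frac{\Lambda}{3n}.$$

The cube root comes from balancing $D/T$ against $\sqrt{\gamma T\log(k+1)/n}$. A disentangler that sometimes omits the true domain costs only its miss rate. For losses that are 1-Lipschitz in total variation, the condition on $d$ holds for total variation and, by Pinsker's inequality, for the KL divergence used in [1].

## 5 A matching lower bound

**Theorem 5.1 (Lower bound).** Let $k\ge3$ and $s\le\gamma\le1$, with $s$ as in Theorem 3.3. There are an at most $k$-to-one model $G$ and a class of $2^D$ binary classifiers with the following property. For every learner, there are a pure domain shift $P$ and a domain $e$ such that every member of the class is $\gamma$-invariant and

$$\mathbb E\,R^e(\hat f)-\mathrm{OPT}_\gamma(P)\ge\frac1{200}\Big(\frac{\gamma D\log(k+1)}N\Big)^{1/3}.$$

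Since the whole class is feasible, the benchmark here is also the unconstrained min-max risk. As usual in minimax theory, the hard model depends on $N$.

To see the idea, take $D=1$ and a target accuracy $\varepsilon$. Observations are the vertices of a tree of depth about $1/\varepsilon$, and each edge is a domain. A learner with small excess risk on an edge cannot lose much confidence in passing from the child to the parent. A slight bias in $P$ at one leaf forces a confident prediction there, and this confidence must persist up to the root. At the root, the learner must therefore know which half of the tree contains the biased leaf. There are about $(k-1)^{1/\varepsilon}$ leaves, so this takes on the order of $\gamma\log k/\varepsilon^3$ samples.

## 6 Limits of further improvement

### 6.1 Finite VC dimension does not suffice

The statistical term in [1] depends on VC dimension. No such dependence is possible for the risk in Problem 3.1.

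**Theorem 6.1.** For every $N\ge1$ and $\gamma\in(0,1/2)$, there are an at most two-to-one model $G$ and a finite binary class of VC dimension at most $8$ with the following property. For every learner, there are a pure domain shift $P$ and a domain $e$ such that

$$\mathrm{OPT}_\gamma(P)\le\gamma\qquad\text{and}\qquad\mathbb E\,R^e(\hat f)\ge\tfrac12-\gamma.$$

Assumption B.1 of [1] additionally requires $d(h(x),h(G(x,e)))$ to depend on $h$ in a Lipschitz way through $h(x)$. The class in Theorem 6.1 does not have this property. The class in Theorem 5.1 does, with constant one.

### 6.2 The test domain must be fixed in advance

**Proposition 6.2.** For every $N\ge1$ and $\gamma\in(0,1)$, there are a 1-ambiguous model and a class of two classifiers with the following property. For every learner, some pure domain shift satisfies

$$\mathrm{OPT}_\gamma(P)\le\gamma/2\qquad\text{and}\qquad\mathbb E\,\sup_eR^e(\hat f)\ge1/5.$$

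Hence the supremum over test domains cannot be moved inside the expectation in Theorem 3.3.

## 7 Conclusion

For finite classes and a known transformation model, a short list of candidate domains is enough to generalize to any fixed unseen domain. With three or more candidates and a fixed positive margin, the optimal exponent is $1/3$. Two questions remain: the sharp rate for $k=2$, and the exact dependence on large $k$ when $\gamma<s$.

## Appendix A. Omitted proofs

### A.1 Proof of Theorem 4.1

The proof uses a single potential to pay both for the scores of the chosen hypotheses and for switching between them. Define

$$\Phi_t(V)=-\log\Big(\frac1{|\mathcal H|}\sum_h\exp(-tV(h))\Big),$$

so that $\Phi_0=0$.

**Lemma A.1.** For $t\ge1$ and $V\le V'$ coordinatewise,

$$\langle\pi_t[V],V\rangle\le\Phi_t(V)-\Phi_{t-1}(V),\qquad \mathrm{TV}(\pi_t[V],\pi_t[V'])\le1-\exp\big(\Phi_t(V)-\Phi_t(V')\big).$$

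*Proof.* We have $\Phi_t(V)-\Phi_{t-1}(V)=\log\sum_h\pi_t[V](h)\exp(V(h))$, so Jensen's inequality gives the first claim. For the second, put $\lambda=\exp(\Phi_t(V)-\Phi_t(V'))$. Since $V\le V'$, we have $\pi_t[V]\ge\lambda\pi_t[V']$ coordinatewise. The total variation distance is therefore at most $1-\lambda$. ∎

**Step 1: One round.** Fix $e$ and abbreviate $V_t(\cdot,e)$ to $V_t$. Let $\mathcal F_t$ be generated by the labeled sample and $X_1,\dots,X_t$. Let $Y_t$ be the unseen label of $X_t$, and put

$$Z_t=G(X_t,e),\qquad \ell_t(h)=\ell(h(Z_t),Y_t),\qquad \Delta_t=\Phi_t(V_t)-\Phi_t(V_{t-1}).$$

The predictor $f_t$ is $\mathcal F_{t-1}$-measurable, so $R^e(f_t)=\mathbb E[\ell(f_t(Z_t),Y_t)\mid\mathcal F_{t-1}]$.

If $e\in L(Z_t)$, then $U_t(\cdot,Z_t)\ge V_{t-1}$, and hence $U_t(\cdot,Z_t)=V_t$. By convexity, the bounds $0\le\ell\le1$, and Lemma A.1,

$$\ell(f_t(Z_t),Y_t)\le\langle\pi_t[V_{t-1}],\ell_t\rangle+1-\exp(-\Delta_t)+\mathbf 1[e\notin L(Z_t)].$$

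Put $m_t=\mathbb E[\exp(-\Delta_t)\mid\mathcal F_{t-1}]$ and $\zeta=\max_h(R^e(h)-\hat R^e(h))$. We have $1-m_t\le-\log m_t$, and

$$\mathbb E[\ell_t(h)\mid\mathcal F_{t-1}]=R^e(h)\le V_0(h)+\zeta\le V_{t-1}(h)+\zeta.$$

Taking conditional expectations and using the first part of Lemma A.1 gives

$$R^e(f_t)\le\Phi_t(V_t)-\Phi_{t-1}(V_{t-1})-\Delta_t-\log m_t+\zeta+\mu^e.$$

**Step 2: Telescoping.** Let $\Xi=\sum_t(-\Delta_t-\log m_t)$. Successive conditioning shows that $\mathbb E\exp(\Xi)=1$. Hence $\Xi\le u$ except with probability $\exp(-u)$. Also $\Phi_T(V_T)\le TV_T(h^\star)+\log|\mathcal H|$. Summing over $t$ and using convexity,

$$R^e(\hat f)\le V_T(h^\star)+\frac{\log|\mathcal H|+\Xi}T+\zeta+\mu^e. \tag{2}$$

**Step 3: Concentration.** Unrolling the recursion gives $V_T(h^\star)=\max_{e'\in B}\hat R^{e'}(h^\star)$ for a set $B$ of at most $(k+1)^T$ domains. The set $B$ is determined by $e$ and $X_1,\dots,X_T$, so it is independent of the labeled sample.

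For each $e'$, write

$$\ell(h^\star(G(X,e')),Y)=\ell(h^\star(X),Y)+W_{e'}.$$

Then $|W_{e'}|\le1$ and $\mathbb EW_{e'}^2\le\mathcal L^{e'}(h^\star)\le\gamma$. For such a variable, Bernstein's inequality [16, Theorem 2.10] states that the mean of $n$ independent copies exceeds its expectation by more than $\sqrt{2\gamma\Lambda/n}+\Lambda/(3n)$ with probability at most $\exp(-\Lambda)$. Conditionally on $B$, a union bound makes this estimate valid throughout $B$, except with probability $\exp(-u)$.

By Hoeffding's inequality, each of the following also fails with probability at most $\exp(-u)$:

- the empirical mean of $\ell(h^\star(X),Y)$ exceeds its expectation by at most $\sqrt{u/(2n)}$;
- $\zeta\le\sqrt{(\log|\mathcal H|+u)/(2n)}$.

Substituting these three estimates and $\Xi\le u$ into (2) proves the theorem. ∎

### A.2 Proof of Theorem 3.3

For part 1, we may assume $s\le1/8$, because the excess risk is at most one. Put $\varepsilon=s+\gamma^{1/3}s^{2/3}<1$, $T=\lceil D/\varepsilon\rceil$ and $n=N-T$. Then

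$$T\le\frac{2D}\varepsilon\le\frac{2Ns}{\log(k+1)}\le\frac N2,\qquad\frac{T\log(k+1)}n\le\frac{4s^2}\varepsilon.$$

We have $s^2/\varepsilon\le\varepsilon$ and $\gamma s^2/\varepsilon\le\varepsilon^2$. With $\mu^e=0$, the bound in Theorem 4.1 is therefore at most an absolute constant times $(1+u)\varepsilon$. Integrating the tail proves part 1.

Part 2 follows from part 1 and Theorem 5.1, since $s\le\gamma^{1/3}s^{2/3}$ when $s\le\gamma$.

For part 3, predict at $z$ with a fixed minimizer of $\hat R^e$ over $\mathcal H$, computed from all $N$ samples, where $L(z)=\{e\}$. The expected excess risk is at most $\mathbb E\max_h(R^e(h)-\hat R^e(h))\le\sqrt{\log|\mathcal H|/(2N)}$. ∎

### A.3 Reduction to finite models

We describe each lower bound by a *finite model*: a map $g:\mathcal X_0\times\mathcal E\to\mathcal Z$ between finite sets, with $\mathcal X_0$ and $\mathcal Z$ disjoint, and a class of classifiers on $\mathcal X_0\cup\mathcal Z$.

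An *experiment* draws $P$ from a finite family of distributions on $\mathcal X_0\times\{\pm1\}$, draws $N$ training points, and selects a test domain $e$. The selection may be random, and may depend on $P$ and on the training points.

**Lemma A.2.** Suppose that $g$ is at most $k$-to-one and that every learner has expected risk at least $a$ in an experiment. For every $\delta>0$, the model and the experiment can be extended to a countable space $\mathcal X$ and an at most $k$-to-one map $G:\mathcal X\times\mathcal E\to\mathcal X$ so that:

- every distribution is a pure domain shift;
- the size and VC dimension of the class, and all values $R^e(h)$ and $\mathcal L^e(h)$, are unchanged;
- every learner has expected risk at least $a-\delta$.

The extension does not increase the ambiguity.

*Proof.* The idea is to attach a tag that determines the label through a key too long to learn. Let $\mathcal E^*$ be the set of finite words over $\mathcal E$, and set

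$$\mathcal X=\big(\mathcal X_0\sqcup(\mathcal Z\times\mathcal E^*)\big)\times[m]\times\{\pm1\}.$$

The last two coordinates form the tag, which $G$ preserves. On the first coordinate, $G(\cdot,e)$ sends $x\in\mathcal X_0$ to $(g(x,e),\varnothing)$ and sends $(z,w)$ to $(z,we)$. Each point with a nonempty word has exactly one preimage, so the assertions about preimages and ambiguity hold. Hypotheses ignore words and tags, which gives the second item.

Draw a uniform key $\psi\in\{\pm1\}^m$. Extend $P$ by attaching the tag $(I,Y\psi_I)$, where $I$ is independent and uniform on $[m]$. The function that sends a point with tag $(i,c)$ to $c\psi_i$ is invariant and equals the label. The extended experiment selects $e$ as before, ignoring tags.

Given a learner for the extension, construct a learner for the finite model by supplying independent uniform tags to the training points and averaging over a uniform test tag. Conditionally on the $N+1$ indices being distinct, the bits $Y\psi_I$ are also independent and uniform, and independent of the untagged data. Since the loss is affine and lies in $[0,1]$, the two expected risks differ by at most $\binom{N+1}2/m$. Take $m$ large. ∎

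If the selection of $e$ does not use the training points, averaging yields a fixed distribution and a fixed domain with expected risk at least $a-\delta$.

### A.4 Proof of Theorem 5.1

We build the tree described in Section 5 and combine $D$ copies of it. Put

$$\varepsilon=\gamma^{1/3}s^{2/3},\quad b=k-1,\quad r=\lceil1/\varepsilon\rceil+2,$$

$$\alpha=\gamma/2,\quad\eta=\varepsilon/4,\quad\beta=1-\alpha-\eta,\quad\rho=\varepsilon/\gamma.$$

Since $\varepsilon\le\gamma\le1$, we have $\rho\le1$ and $\beta\ge1/4$. Also $\alpha\rho/2=\eta$.

**Step 1: One block.** Form a tree whose root $o$ has two children, of signs $+1$ and $-1$. Each child is the root of a complete $b$-ary tree of depth $r$, whose vertices inherit its sign. Write $\operatorname{sgn}(u)$ for the sign of $u$ and $u^\uparrow$ for its parent. There are $b^r$ leaves of each sign.

Let $A$ be the disjoint union of the edges and the leaves. These are the domains of one block. A latent point is a pair $(\tau,y)$, where $y$ is its label. Its type $\tau$ is *carrier*, *probe*, or a vector $\omega\in\{0,1\}^A$.

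There are three kinds of observations: $\mathsf{show}(\tau,y,a)$, $\mathsf{hide}(\tau,a)$ and $\mathsf{node}(u)$. The table defines the observation $g_0(\tau,y,a)$.

| Type | $a$ is the edge $uu^\uparrow$ | $a$ is the leaf $v$ |
|---|---|---|
| carrier | $\mathsf{node}(u^\uparrow)$ if $y=\operatorname{sgn}(u)$, else $\mathsf{node}(u)$ | $\mathsf{hide}$ |
| probe | $\mathsf{hide}$ | $\mathsf{node}(v)$ if $y=\operatorname{sgn}(v)$, else $\mathsf{show}$ |
| $\omega$ | $\mathsf{hide}$ if $\omega_a=1$, else $\mathsf{show}$ | $\mathsf{hide}$ if $\omega_a=1$, else $\mathsf{show}$ |

A $\mathsf{show}$ observation has at most one preimage, and a $\mathsf{hide}$ observation has at most two. A node has one preimage for each incident edge, and one more if it is a leaf. Thus $g_0$ is at most $k$-to-one.

**Step 2: The full model.** Let $\mathcal E=A^D$. A latent point is $(j,\tau,y)$ with $j\in[D]$. For $e=(a_1,\dots,a_D)$, set

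$$g((j,\tau,y),e)=\big(j,\ e_{-j},\ g_0(\tau,y,a_j)\big),$$

where $e_{-j}$ omits coordinate $j$. This map is again at most $k$-to-one.

For $\theta\in\{\pm1\}^D$, the classifier $h_\theta$ predicts $y$ on $\mathsf{show}$ observations. It predicts $\theta_j$ on all other points of block $j$, including latent points.

For a tuple of leaves $\mathbf v=(v_1,\dots,v_D)$, define $P_{\mathbf v}$ as follows. The block $j$ is uniform. The type is a carrier with probability $\beta$, a probe with probability $\eta$, and a vector with probability $\alpha$. The vector has independent fair bits, except that $\omega_{v_j}=1$ with probability $(1+\rho)/2$. The label is uniform and independent of $(j,\tau)$.

A hypothesis changes its prediction only on $\mathsf{show}$ observations. These have probability at most $\alpha+\eta<\gamma$, so all hypotheses are $\gamma$-invariant.

**Step 3: The benchmark.** Condition on the test point lying in block $j$. Every predictor has expected loss $1/2$ on a $\mathsf{hide}$ observation. The probability of such an observation is

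- $\eta+\alpha/2$ if $a_j$ is an edge;
- $\beta+\alpha/2+\eta$ if $a_j=v_j$;
- $\beta+\alpha/2$ if $a_j$ is another leaf.

Put $R_0=(\beta+\eta)/2+\alpha/4$, and choose $\theta_j=\operatorname{sgn}(v_j)$ for every $j$. In the three cases, node observations add $\beta/2$, zero, and at most $\eta/2$ to the risk of $h_\theta$. Hence $\mathrm{OPT}_\gamma(P_{\mathbf v})\le R_0$.

**Step 4: Telescoping along a path.** For an arbitrary predictor, let $q(u)$ be the probability it assigns to $\operatorname{sgn}(v_j)$ at $(j,e_{-j},\mathsf{node}(u))$. If $a_j=v_j$, its risk in block $j$ is at least

$$R_0+\tfrac\eta2\big(1-q(v_j)\big). \tag{3}$$

If $a_j$ is an edge $uu^\uparrow$ on the path from $v_j$ to $o$, its risk in block $j$ is at least

$$R_0+\tfrac\beta2\big(q(u)-q(u^\uparrow)\big). \tag{4}$$

Give the leaf $v_j$ weight $2/\eta$, and give each of the $r+1$ path edges weight $2/\beta$. Since $r+1\le5/\varepsilon$, the total weight $W$ is at most $48/\varepsilon$.

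The experiment draws the pairs $(v_j,a_j)$ independently over $j$. The leaf $v_j$ is uniform, and $a_j$ is drawn in proportion to these weights. Given $\mathbf v$ and $e_{-j}$, neither the sample nor the function $q$ depends on $a_j$. Averaging (3) and (4) over $a_j$ therefore bounds the learner's expected risk in block $j$ from below by

$$R_0+\frac{1-\mathbb E\,q(o)}W. \tag{5}$$

**Step 5: The sign cannot be detected.** Condition on $(v_i,a_i)$ for all $i\ne j$. Let $Q$ be the distribution obtained by making all bits in block $j$ fair. When $v_j=v$, the likelihood ratio of one sample with respect to $Q$ equals $1+\rho(2\omega_v-1)$ on vector types in block $j$, and equals one elsewhere. The ratios for leaves $v$ and $v'$ have inner product $1+\mathbf 1[v=v']\,\alpha\rho^2/D$ in $L^2(Q)$.

Let $M_\pm$ be the law of the training sample given $\operatorname{sgn}(v_j)=\pm1$. It follows that

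$$\chi^2(M_\pm\,\|\,Q^N)=\frac{(1+\alpha\rho^2/D)^N-1}{b^r}\le b^{-r}\exp\Big(\frac{N\alpha\rho^2}D\Big).$$

Because $k+1=b+2\le b^2$,

$$\frac{N\alpha\rho^2}D=\frac{\log(k+1)}{2\varepsilon}\le\frac{\log b}\varepsilon.$$

Both divergences are thus at most $b^{-2}\le1/4$. The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the triangle inequality give $\mathrm{TV}(M_+,M_-)\le1/2$. Therefore

$$\mathbb E\,q(o)\le\tfrac12+\tfrac12\mathrm{TV}(M_+,M_-)\le\tfrac34.$$

By (5), averaged over blocks, the expected risk is at least $R_0+\varepsilon/192$. Lemma A.2, with $\delta$ small enough, completes the proof. ∎

We also verify the Lipschitz property stated in Section 6.1. Two hypotheses that agree at a latent point agree at all of its images. If they disagree there, their predictions are at distance one, while $d\le1$. At every other point of the extension, $h(G(x,e))=h(x)$ for all $h$ and $e$.

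### A.5 Proof of Theorem 6.1

Here the domains lie over the vertices of a graph, and two adjacent domains require opposite predictions on their shared edge. Within a tree, every vertex can be satisfied on all but one of its edges. In a finite regular graph, the average vertex is satisfied on only half of them.

**Step 1: The domains.** Put $p=\gamma/(N+1)$. Choose integers $r\ge1$ with $(1-p)^r\le\gamma$ and $\Delta\ge1/\gamma$. Finite $\Delta$-regular graphs of arbitrarily large girth exist [17]. Passing to a component of a bipartite double cover, we obtain a connected $\Delta$-regular bipartite graph of girth greater than $8r$. Let $F$ be its edge set and $\kappa$ a proper coloring by $\pm1$. Write $a^\pm$ for the endpoint of an edge $a$ that has color $\pm1$.

Fix a vertex $u_0$. A domain is a pair $e=(u,w)$, where $w\subseteq F$ has $\{u_0\}\mathbin\triangle\{u\}$ as its set of odd-degree vertices. For an edge $a=uu'$, the pair $e^a=(u',w\mathbin\triangle\{a\})$ is also a domain. For domains $(u,w)$ and $(v,w')$, the set $w\mathbin\triangle w'$ contains a path from $u$ to $v$. Hence

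$$|w\mathbin\triangle w'|\ge\operatorname{dist}(u,v). \tag{6}$$

**Step 2: The model and the class.** Number the edges at each vertex. A latent point is $x=(y,i,J,c)$, with label $y$, index $i\in[\Delta]$, and $c\subseteq J\subseteq F$.

Let $e=(u,w)$. If $w\cap J\ne c$, set $g(x,e)=\mathsf{show}(x,e)$. Otherwise let $a$ be the $i$th edge at $u$, and set

$$g(x,e)=\big(a,\ \{e,e^a\},\ J,\ c,\ y\kappa(u)\big). \tag{7}$$

Choosing one member of the unordered pair in (7) determines $i$ and $y$. Thus $g$ is at most two-to-one.

For a vertex $v$, put $\phi_v(a)=-1$ if

$$\operatorname{dist}(v,a^-)<\operatorname{dist}(v,a^+)\quad\text{and}\quad\operatorname{dist}(v,a^-)\le r, \tag{8}$$

and put $\phi_v(a)=1$ otherwise. The classifier $h_v$ predicts $y$ on latent points and on $\mathsf{show}$ observations. On (7), it predicts the last coordinate times $\phi_v(a)$.

**Step 3: VC dimension.** If nine points are shattered, then the functions $\phi_v$ shatter nine distinct edges. Some $\phi_{v_0}$ equals $-1$ on all of them. Every vertex $v$ whose pattern is not identically $+1$ then lies within distance $2r$ of $v_0$. By the girth assumption, this ball is an isometrically embedded tree, and it contains the nine edges.

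Deleting these edges leaves ten components, so the first condition in (8) produces at most ten patterns.

Next, balls in a tree cannot shatter three vertices. Indeed, among three vertices, take one closest to their median. Any path from the center of a ball to at least one of the other two passes through the median, so a ball containing those two contains the chosen vertex as well. By the Sauer–Shelah lemma, the second condition in (8) produces at most $1+9+\binom92=46$ patterns.

There are therefore at most $1+10\cdot46<2^9$ patterns, a contradiction.

**Step 4: The benchmark.** For a domain $(v,w')$, define $P_{(v,w')}$ as follows. Draw $y$ and $i$ uniformly, include each edge in $J$ with probability $p$, all independently, and set $c=w'\cap J$. Consider $h_v$ in a domain $e=(u,w)$.

If $\operatorname{dist}(u,v)\le r$, then all but at most one of the edges at $u$ lead away from $v$. On those edges $\phi_v(a)=\kappa(u)$, so $h_v$ is correct. Its risk is at most $1/\Delta\le\gamma$.

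If $\operatorname{dist}(u,v)>r$, an observation of the form (7) occurs with probability $(1-p)^{|w\triangle w'|}$. By (6), this is at most $\gamma$.

Since $h_v(X)=Y$, we have $\mathcal L^e(h_v)=R^e(h_v)\le\gamma$ in both cases. Thus $\mathrm{OPT}_\gamma\le\gamma$.

**Step 5: The learner.** Draw a uniform domain $e$, train on $P_e$, and test in $e$. The test observation always has the form (7). If $a$ is its edge, the pair $(e,a)$ is uniform among all pairs consisting of a domain and an edge at its vertex.

With probability $(1-p)^{N+1}\ge1-\gamma$, the edge $a$ belongs to none of the $N+1$ sets $J$. On this event, replace $e$ by $e^a$ and negate the test label, keeping $a$, the sets $J$, and the training labels and indices fixed. This involution preserves probability, the training sample and the test observation. The learner's conditional expected loss is therefore $1/2$.

Its expected risk is at least $(1-\gamma)/2$. Apply Lemma A.2 with $\delta=\gamma/2$. ∎

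### A.6 Proof of Proposition 6.2

We plant many informative domains, and test on one in which the sample happens to be uninformative.

Let $\mathcal E=[K]\times[M]$, viewed as $K$ groups of $M$ domains. A latent point is $(y,\omega)$, with label $y$ and $\omega\in\{0,1\}^{\mathcal E}$. Domain $e$ outputs $\mathsf{hide}(\omega,e)$ if $\omega_e=1$, and $\mathsf{show}(y,\omega,e)$ otherwise. This model is 1-ambiguous. For $\theta=\pm1$, the classifier $h_\theta$ predicts $\theta$ on $\mathsf{hide}$ observations and $y$ elsewhere.

Draw $\theta$ uniformly, and independently plant one uniform domain in each group. Under $P$, the label is uniform and the bits are independent Bernoulli$(\gamma)$ variables, except that all planted bits equal one when $y=\theta$. Then $R^e(h_\theta)=\mathcal L^e(h_\theta)=\gamma/2$ for every $e$.

After training, choose $e$ uniformly among the planted domains whose bit equals one on all training points. If there is none, choose any planted domain.

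Condition on $\theta$, on the training labels, and on the test label being $\theta$. The test label is then hidden. Apart from the training labels, the learner sees $e$ and a matrix of bits with $N+1$ rows and one column per domain. Let $\nu$ be the law under which $e$ is uniform, column $e$ consists of ones, and all other bits are independent Bernoulli$(\gamma)$ variables. We compare the learner's view with $\nu$.

A suitable planted domain exists except with probability at most $(1-\gamma^N)^K$. Given that one exists, the group containing $e$ is uniform by symmetry. Condition further on that group and on the contents of the planted columns. The positions of these columns remain independent and uniform. The group containing $e$ then has exactly the law prescribed by $\nu$.

Every other group consists of $M$ independent columns, one of which has been overwritten at a uniform position by a fixed vector. Its likelihood ratio with respect to independent columns is the number of columns equal to that vector, divided by the expectation of this number. The ratio has variance at most $1/(Mp_0)$, where $p_0=\min(\gamma,1-\gamma)^{N+1}$.

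The total variation distance to $\nu$ is consequently at most

$$(1-\gamma^N)^K+K/\sqrt{Mp_0}.$$

Choose $K$, and then $M$, so that this is at most $1/20$. Neither $\nu$ nor the law of the training labels depends on $\theta$. The expected loss, given that the test label equals $\theta$, is therefore at least $1/2-1/20$. That event has probability $1/2$, so the expected risk is at least $9/40$. Lemma A.2 with $\delta=1/40$ proves the proposition. ∎
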